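# A Rank Threshold Between $\sqrt T$ and $T^{2/3}$ Regret in Online Tracking for Unknown Linear Systems with Tracking-Error Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how far the $\mathcal O(T^{2/3})$ regret bound of Niknejad, Adib Yaghmaie and Modares for online state tracking can be improved. The plant is unknown and controllable, with $n$ states, $m$ independent inputs and a known stabilizing gain. The disturbances are bounded and adversarial. The reference $r_k$ comes from an unknown, bounded, detectable exosystem and is measured exactly.

Suppose that the costs are convex functions of the tracking error alone, with at most quadratic growth, and that the reference is known to be trackable. If the pairs $(r_k,r_{k+1})$ span $n+m$ dimensions, or if $m=n$, a deterministic algorithm attains the optimal regret $\mathcal O(\sqrt T)$. It estimates the plant only to constant accuracy. If the pairs span fewer dimensions and $m\le n-2$, every algorithm suffers regret $\Omega(T^{2/3}/\log T)$. This holds near every such plant and for every such reference.

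For $m\le n-2$, the minimax regret is also determined, up to one logarithm, when trackability is promised only approximately. Finally, for $m\ge2$, costs that depend on the input force regret $\Omega(T^{2/3}/\log T)$, however rich the reference is.

## 1 Introduction

A tracking controller has to follow a reference while it rejects disturbances. For convex costs and adversarial disturbances, Yaghmaie & Modares (2023) obtained regret of order $\sqrt T$ when the plant is known. Niknejad et al. (2024) obtained order $T^{2/3}$ when it is unknown. Their algorithm first identifies the plant by random probing, and this stage makes no use of the reference.

The reference, however, carries information about the plant. Classical tracking theory assumes that the regulator equations are solvable, and the reference is then a disturbance-free state trajectory of the plant. The adversary cannot corrupt this trajectory. The inputs that produce it are hidden, so it can reveal the plant only up to a feedback transformation.

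This paper shows that, for costs on the tracking error, such partial knowledge closes the gap between $T^{2/3}$ and $\sqrt T$. It also shows that, for $m\le n-2$, one missing direction restores the whole gap, up to a logarithm.

Let $\mathcal R$ be the matrix with columns $(r_k,r_{k+1})$ defined in Section 3, and let $\sigma$ be its $(n+m)$-th singular value. Under the assumptions of Section 3.3, the following rates hold near every plant of the stated type.

| Cost depends on | Plant | Reference | Minimax regret |
|---|---|---|---|
| error | $m=n$ | any | $\Theta(\sqrt T)$ |
| error | $m<n$ | trackable, $\operatorname{rank}\mathcal R=n+m$ | $\Theta(\sqrt T)$ |
| error | $m\le n-2$ | trackable, $\operatorname{rank}\mathcal R<n+m$ | $\tilde\Theta(T^{2/3})$ |
| error | $m\le n-2$ | trackable for the nominal plant, promised with tolerance $\rho$ | $\tilde\Theta(\sqrt T+\min\{T^{2/3},\rho T/\sigma\})$ |
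| error and input | $m\ge2$ | trackable, any rank | $\tilde\Omega(T^{2/3})$ |

In the sense of regret, following a rich reference is therefore easier than holding a set-point when $m\le n-2$. The case $m=n-1$ with a rank-deficient reference is not settled here.

## 2 Related works

This section reviews the closest results and the techniques that are borrowed.

**Nonstochastic control:** Agarwal et al. (2019) obtained $\tilde{\mathcal O}(\sqrt T)$ regret for known plants, and Hazan et al. (2020) obtained $\tilde{\mathcal O}(T^{2/3})$ for unknown ones. For unknown plants, $\tilde{\mathcal O}(\sqrt T)$ is available with strongly convex costs (Simchowitz, 2020) or with stochastic noise (Cassel et al., 2022). Neither is assumed here. To our knowledge, the published bounds for general convex costs and adversarial disturbances leave the exponent between $1/2$ and $2/3$. Identification by large deterministic inputs follows Chen & Hazan (2021).

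**Control without full identification:** Cancelling model errors that enter through the input channel is the matching idea of adaptive control (Narendra & Annaswamy, 1989). For stochastic linear-quadratic problems, Liu (2026) relates fast rates to the identifiability of the optimal controller. Vignola et al. (2026) show that, without an input penalty, knowing the range of $B$ suffices for polylogarithmic regret. That result is the closest in spirit to the present upper bound. It concerns Gaussian noise and one fixed quadratic cost.

**Data-driven control:** Rank conditions under which one input–state trajectory determines a linear system go back to Willems et al. (2005). Here only the states of the trajectory are seen.

**Switching costs:** Dekel et al. (2014) proved a $\tilde\Omega(T^{2/3})$ bound for bandits with switching costs. Their multi-scale random walk and their depth and width argument are used in Lemma 4. Xu (2026) relates the control of known plants to online learning with switching costs. The lower bound below builds a switching cost and a hidden drift into an arbitrary prescribed plant, using only a direction that the reference leaves unexcited.

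## 3 Reference Tracking Problem

*Notations and preliminaries:* The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The pseudo-inverse of $X$ is $X^\dagger$. Its $i$-th largest singular value is $\sigma_i(X)$, taken to be zero if $i$ exceeds a dimension of $X$. The $i$-th unit vector is $\iota_i$, the $i$-th entry of $s$ is $s[i]$, and $(x,u)$ is a stacked column. Plant and exosystem signals vanish at negative times. The letters $c,C$ denote positive constants that may change between lines, and a tilde hides logarithms of $T$.

### 3.1 Tracking problem

The plant and the exosystem are

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad z_{k+1}=Sz_k,\qquad r_k=Fz_k,\tag{1}$$

with $x_k,r_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $z_k\in\mathbb R^p$ and $x_0=0$. The tracking error is $e_k=x_k-r_k$. At step $k$ the learner observes $x_k$ and $r_k$. If $k\ge1$, it also observes a function $c_k$ and pays $c_k(e_k)$. It then chooses $u_k$.

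**Definition 1** *(Agarwal et al., 2019) A gain $K$ is $(\kappa,\gamma)$-stable if $\|K\|\le\kappa$ and $\|(A+BK)^t\|\le\kappa^2(1-\gamma)^t$ for all $t\ge0$.*

**Definition 2** *The reference is trackable if $r_{k+1}-Ar_k\in\operatorname{im}B$ for all $k\ge0$. Its reference matrix and excitation level are*

$$\mathcal R=\begin{bmatrix}r_0&\cdots&r_{p-1}\\ r_1&\cdots&r_p\end{bmatrix},\qquad \sigma=\sigma_{n+m}(\mathcal R).$$

The regulator equation $FS=AF+B\Gamma$ (Francis, 1977) implies trackability. For a trackable reference, put $\Gamma=B^\dagger(FS-AF)$ and $\bar u_k=\Gamma z_k$. Then $r_{k+1}=Ar_k+B\bar u_k$, and

$$\mathcal R=\begin{bmatrix}I&0\\A&B\end{bmatrix}\begin{bmatrix}r_0&\cdots&r_{p-1}\\ \bar u_0&\cdots&\bar u_{p-1}\end{bmatrix}.\tag{2}$$

Hence $\operatorname{rank}\mathcal R\le n+m$. By the Cayley–Hamilton theorem, later pairs $(r_k,r_{k+1})$ do not enlarge the span.

### 3.2 Performance index

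**Definition 3** *A linear controller $u_k=K_{fb}x_k+K_{ff}z_k$ is admissible if $K_{fb}$ is $(\kappa,\gamma)$-stable and $\|K_{ff}\|\le\kappa$. Let $e_k^*$ be its tracking error under the same disturbances. Then*

$$\mathrm{Regret}=\sum_{k=1}^Tc_k(e_k)-\min_{\text{admissible}}\ \sum_{k=1}^Tc_k(e_k^*).$$

### 3.3 Assumptions and the minimax tracking problem

The learner knows $n,m,p,T$ and constants $\kappa\ge1$, $\gamma\in(0,1)$ and $\rho\in[0,\infty]$. It does not know $A,B,S,F$ or $z_k$.

**Assumption 1 (dynamical system)** *One has $\|A\|,\|B\|\le\kappa$ and $\sigma_m(B)\ge1/\kappa$. A $(\kappa,\gamma)$-stable gain $K$ is known. With $\tilde A=A+BK$, one has $\sigma_n([B,\tilde AB,\dots,\tilde A^{n-1}B])\ge1/\kappa$.*

**Assumption 2 (disturbance)** *For all $k$, $\|w_k\|\le1$.*

**Assumption 3 (reference signal)** *One has $\|r_k\|,\|z_k\|\le\kappa$. With $\zeta_k=(r_k,\dots,r_{k-p+1})$, some unknown matrix $\Lambda$ satisfies $\|\Lambda\|\le\kappa$ and $\sum_k\|z_k-\Lambda\zeta_k\|\le\kappa$.*

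**Assumption 4 (cost function)** *Each $c_k$ is convex, and its subgradients at $e$ have norm at most $1+\|e\|$.*

**Assumption 5 (trackability)** *For $0\le k<p$, $\operatorname{dist}(r_{k+1}-Ar_k,\operatorname{im}B)\le\rho$.*

**Remark 1** *Every detectable exosystem with bounded state satisfies Assumption 3 for some $\kappa$. The stable spectral component of $z_k$ decays geometrically, and the other component is observable from $p$ outputs. Assumption 5 with $\rho=0$ is exact trackability, and with $\rho=\infty$ it is vacuous.*

The results are stated in terms of

$$\mu=\begin{cases}0,&m=n,\\ \min\{T^{-1/3},\ \rho/\sigma\},&m<n,\end{cases}$$

where $\rho/\sigma=\infty$ whenever $\sigma=0$, even if $\rho=0$.

**Problem 1 (minimax tracking near a given plant)** *A nominal pair consists of a controllable plant with $\operatorname{rank}B=m$ and a detectable exosystem with bounded state whose reference is trackable for that plant. Fix a nominal pair and a large $\kappa$. Find the least worst-case expected regret over the instances that satisfy Assumptions 1–5, have this exosystem, and have a plant near the nominal one.*

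## 4 Reference-informed online state-tracking algorithm

Write $v_k=u_k-Kx_k$, $\phi_k=(x_k,v_k)$ and $\Theta=[\tilde A\ \ B]$, so that $x_{k+1}=\Theta\phi_k+w_k$. Let $\lambda=1-\gamma/2$, and let $H$ be the least integer with $\lambda^H\le1/T$.

### 4.1 The policy

Given a model $\hat\Theta=[\hat A\ \ \hat B]$, put $\hat w_k=x_{k+1}-\hat\Theta\phi_k$ and

$$\psi_k=(\lambda^t\hat w_{k-1-t},\ \lambda^t\zeta_{k-t})_{t=0}^{H},\qquad \psi_k'=(\lambda^t\phi_{k-t})_{t=0}^{H+1},\qquad \Psi_k=(\psi_k,\psi'_k).$$

The policy is

$$v_k=Y_k\Psi_k,\qquad Y_k\in\mathcal Y=\{[M\ \ N]:\|M\|_F\le D,\ \|N\|_F\le D\epsilon_0\}.\tag{3}$$

The block $M$ is a memory-augmented policy. The block $N$ compensates for the model error. Since $\psi'_k$ contains the current input, equation 3 is a linear equation for $v_k$. It has a unique solution when $D\epsilon_0\le1/2$.

### 4.2 The overall algorithm (Algorithm 1)

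---

**Algorithm 1** Reference-informed tracking, with constants $D,\epsilon_0,U_0$

**Stage 1: Model construction**

1. Apply $v_k=0$ for $k<p$, and compute $\mathcal R$ and $\mu$. Set $U=U_0$ if $\mu<T^{-1/3}$, and $U=T^{1/3}$ otherwise.
2. For $i=1,\dots,m$, apply $v=U\iota_i$ once and then $v=0$ for $n$ steps. Let $\bar\Theta=[\bar A\ \ \bar B]$ be the least-squares estimate from these transitions.
3. If $m=n$ or $\mu=T^{-1/3}$, set $\hat\Theta=\bar\Theta$. Otherwise, let $Z$ have the columns $\big(r_k,\bar B^\dagger(r_{k+1}-\bar Ar_k)\big)$ for $0\le k<p$, and set $\hat\Theta=[r_1\cdots r_p]Z^\dagger$.
4. Apply $v=0$ for $2H+2$ steps. Call the resulting time $k_0$, and set $Y_{k_0}=0$.

**Stage 2: Tracking.** For $k=k_0,\dots,T$:

5. Solve equation 3 and apply $u_k=Kx_k+v_k$.
6. Take $g_k\in\partial c_k(e_k)$. With $\eta=T^{-1/2}$ and the Euclidean projection $\Pi_{\mathcal Y}$, set
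$$\nabla_k=\sum_{t=1}^{\min\{H,\,k-k_0\}}(\hat A^{t-1}\hat B)^\top g_k\Psi_{k-t}^\top,\qquad Y_{k+1}=\Pi_{\mathcal Y}(Y_k-\eta\nabla_k).$$

---

**Model construction:** When $\mu<T^{-1/3}$, **Line 2** uses a constant number of probes of constant size. **Line 3** assigns approximate inputs to the reference and fits a model to the result. The error in these inputs amounts to a feedback transformation. Lemma 1 shows that

$$\Theta=\hat\Theta+\hat B\Delta+\Xi,\qquad \|\Theta-\hat\Theta\|,\|\Delta\|\le\epsilon_0,\qquad \|\Xi\|\le C\mu.\tag{4}$$

**Tracking:** The error $\hat B\Delta$ need not vanish as $T$ grows. It is absorbed by the block $N$, which **Line 6** learns together with $M$.

### 4.3 Regret analysis

**Theorem 1 (upper bound)** *Let Assumptions 1–5 hold. There are $D,\epsilon_0,U_0,C$, depending only on $n,m,p,\kappa,\gamma$, such that for $T\ge C$ and all disturbance and cost sequences, Algorithm 1 satisfies*

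$$\mathrm{Regret}\le C(\sqrt T+\mu T).$$

*Proof:* Choose $D$ as in Lemma 2. Next choose $\epsilon_0\le\min\{1/(2D),\gamma/(2\kappa^2)\}$ small enough for Lemma 3, and then $U_0$ as in Lemma 1. Expanding the powers of $\tilde A+(\hat A-\tilde A)$ gives

$$\|\hat A^t\|\le\kappa^2(1-\gamma+\kappa^2\epsilon_0)^t\le\kappa^2\lambda^t.$$

Fix an admissible controller and mark its signals by a star. They are bounded by $C$. By Assumption 4, a step of Stage 1 adds at most $C(1+\|x_k\|^2)$ to the regret. The responses to the probes decay geometrically, so Stage 1 adds at most $C(H+U^2)\le C(\sqrt T+\mu T)$.

In Stage 2, Lemma 3 bounds $\phi_k,\Psi_k,g_k$ and $\nabla_k$ by $C$. Let $\tilde x_k=x_k-x_k^*$. By equation 4 and Lemma 2, some $Y^*\in\mathcal Y$ satisfies

$$\begin{aligned}\tilde x_{k+1}&=\hat A\tilde x_k+\hat B\big(v_k-v_k^*+\Delta(\phi_k-\phi_k^*)\big)+\Xi(\phi_k-\phi_k^*)\\&=\hat A\tilde x_k+\hat B(Y_k-Y^*)\Psi_k+\mathrm{err}_k,\end{aligned}$$

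where $\sum_k\|\mathrm{err}_k\|\le C(1+\mu T)$.

Convexity gives $c_k(e_k)-c_k(e^*_k)\le g_k^\top\tilde x_k$. Unroll the recursion for $\tilde x_k$. The initial value and the terms $\mathrm{err}_k$ contribute at most $C(1+\mu T)$ in total. Dropping the lags beyond $H$ costs $C/T$ per step. Since $\|Y_k-Y_{k-t}\|_F\le C\eta t$, replacing $Y_{k-t}$ by $Y_k$ costs $C\eta$ per step. Therefore

$$\sum_{k=k_0}^Tg_k^\top\tilde x_k\le\sum_{k=k_0}^T\langle\nabla_k,Y_k-Y^*\rangle+C(1+\eta T+\mu T).$$

For projected gradient descent, the sum on the right is at most $\|Y^*\|_F^2/(2\eta)+(\eta/2)\sum_k\|\nabla_k\|_F^2$ (Zinkevich, 2003). This is at most $C\sqrt T$. ∎

In the next two theorems, the algorithm may be randomized and may know the nominal pair. The hard disturbances and costs are fixed before play. The constants depend only on the nominal plant, $\gamma$, $p$, and bounds on $\|F\|$, $\|S\|$ and the constant that the exosystem needs in Assumption 3. They do not depend on $\rho$ or $\sigma$.

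**Theorem 2 (lower bound)** *Fix a nominal pair with $m\ne n-1$, and fix $\gamma\in(0,1)$. There are $c,C$ such that, for all $\kappa,T\ge C$ and all $\rho\in[0,\infty]$, every algorithm has*

$$\mathbb E\,\mathrm{Regret}\ge c\Big(\sqrt T+\frac{\mu T}{\log T}\Big)$$

*on some instance satisfying Assumptions 1–5. This instance has the given exosystem and a plant within $C\mu$ of the nominal one. For $m=n-1$, the bound $c\sqrt T$ holds.*

*Proof:* Lemma 5 gives $c\sqrt T$ for every $m$. This settles the case $\mu=0$, which includes $m=n$. For $m\le n-2$ and $\mu>0$, Lemma 6 gives $c\mu T/\log T-C$. The larger of the two bounds is at least their average, and the additive constant is absorbed for large $T$. ∎

**Corollary 1 (rank threshold)** *Let $\rho=0$ and $m\le n-2$. The minimax regret in Problem 1 is $\Theta(\sqrt T)$ if $\operatorname{rank}\mathcal R=n+m$, and $\tilde\Theta(T^{2/3})$ otherwise. Every exosystem of order $p<n+m$ falls in the second case. Every nominal plant has a periodic reference of order $p=n+m$ that falls in the first.*

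*Proof:* The two cases have $\mu=0$ and $\mu=T^{-1/3}$, and $\operatorname{rank}\mathcal R\le p$. For the last claim, the pair $\left(\left[\begin{smallmatrix}A&B\\0&0\end{smallmatrix}\right],\left[\begin{smallmatrix}0\\I\end{smallmatrix}\right]\right)$ is controllable. Pole placement gives $S=\left[\begin{smallmatrix}A&B\\K_1&K_2\end{smallmatrix}\right]$ whose eigenvalues are the $(n+m)$-th roots of unity. Take $F=[I\ \ 0]$ and a cyclic vector $z_0$. The reference is periodic and trackable. Since $B$ has full column rank, $(F,S)$ is observable, and equation 2 gives rank $n+m$. ∎

**Theorem 3 (input costs)** *Fix a nominal pair with $m\ge2$, fix $\gamma\in(0,1)$, and let $\rho=0$. Replace Assumption 4 by allowing convex costs $c_k(e,u)$ whose subgradients have norm at most $1+\|(e,u)\|$. For all $\kappa,T\ge C$, every algorithm has $\mathbb E\,\mathrm{Regret}\ge cT^{2/3}/\log T$ on some instance with the given exosystem and a plant within $CT^{-1/3}$ of the nominal one.*

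The proof is in Appendix C. Theorems 2 and 3 show that the exponent $2/3$ of Niknejad et al. (2024) cannot be lowered over their whole problem class.

## 5 Examples

The theorems are now applied to the two plants of Niknejad et al. (2024). The rates are worst-case over convex costs.

**The two-state plant:** Here $A=\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ and $B=I$. For costs on the error, the minimax regret is $\Theta(\sqrt T)$ for every reference satisfying Assumption 3. With costs on the input as well, it is $\tilde\Omega(T^{2/3})$.

**The battery model:** This plant is controllable, with $n=3$ and $m=1$. Take error costs and $\rho=0$. A trackable set-point has rank at most $1$, so the minimax regret is $\tilde\Theta(T^{2/3})$.

Now consider the steady-state response to two nonzero sinusoids with distinct frequencies in $(0,\pi)$. In the coordinates of Appendix C, the state and input are four consecutive values of one scalar signal. That signal has four distinct modes, so the rank is $4$ and the minimax regret is $\Theta(\sqrt T)$.

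## 6 Conclusion

For convex costs on the tracking error, a trackable reference of rank $n+m$ makes the regret for an unknown plant of the same order as for a known one. For $m\le n-2$, any rank deficiency brings back the exponent $2/3$, and the ratio $\rho/\sigma$ governs the rates in between. The logarithmic gap remains open, as does the case $m=n-1$ with a rank-deficient or approximately trackable reference.

## A Results related to the model construction

In Appendices A and B, Assumptions 1–5 hold and the constants depend only on $n,m,p,\kappa,\gamma$.

**Lemma 1** *For every $\epsilon_0\in(0,1]$, equation 4 holds once $U_0$ and $T$ are large enough.*

*Proof:* Let $\Phi_0$ have as columns the vectors $\phi_k$ produced by Line 2 with $U=1$, zero initial state and no disturbance. Suppose that $(a,b)^\top\Phi_0=0$.

The first impulse gives $b[1]=0$, and the next $n$ steps give $a^\top\tilde A^tB\iota_1=0$ for $t<n$. By the Cayley–Hamilton theorem this holds for all $t$, so the first impulse never affects $a^\top x$. Repeating the argument for each impulse gives $b=0$ and $a^\top\tilde A^tB=0$ for all $t$. Hence $a=0$.

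Thus $\Phi_0$ has full row rank. The pairs $(\tilde A,B)$ allowed by Assumption 1 form a compact set, so $\sigma_{n+m}(\Phi_0)\ge c$. The actual data matrix differs from $U\Phi_0$ by at most $C$. For large $U$, least squares therefore gives

$$\|\bar\Theta-\Theta\|\le C/U,\qquad \sigma_m(\bar B)\ge1/(2\kappa).$$

If $m=n$, take $\Delta=\bar B^{-1}(\Theta-\bar\Theta)$ and $\Xi=0$. If $\mu=T^{-1/3}$, take $\Delta=0$ and $\Xi=\Theta-\bar\Theta$.

In the remaining case, $\sigma>0$ and $\mu=\rho/\sigma<T^{-1/3}$. Put

$$\Delta=\bar B^\dagger(\Theta-\bar\Theta),\qquad E=I+\begin{bmatrix}0\\ \Delta\end{bmatrix},$$

so that $\|E-I\|\le C/U$. Write $\mathcal O(\rho)$ for a matrix of norm at most $C\rho$. By Assumption 5, there is a matrix $Z_0$ with columns $(r_k,\bar v_k)$ such that $[r_1\cdots r_p]=\Theta Z_0+\mathcal O(\rho)$. Since

$$r_{k+1}-\bar Ar_k=\bar B\bar v_k+(\Theta-\bar\Theta)(r_k,\bar v_k)+\mathcal O(\rho),$$

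the matrix in Line 3 is $Z=EZ_0+\mathcal O(\rho)$.

Also $\mathcal R=\left[\begin{smallmatrix}I&0\\ \tilde A&B\end{smallmatrix}\right]Z_0+\mathcal O(\rho)$. Hence $\sigma_{n+m}(Z)\ge c\sigma-C\rho\ge c\sigma/2$ for large $T$. Multiplying $[r_1\cdots r_p]=\Theta E^{-1}Z+\mathcal O(\rho)$ by $Z^\dagger$ gives

$$\|\hat\Theta-\Theta E^{-1}\|\le C\mu.$$

Take $\Xi=\Theta-\hat\Theta E$ and note that $\hat\Theta E=\hat\Theta+\hat B\Delta$. Finally, $\|\Theta-\hat\Theta\|\le C(1/U+\mu)\le\epsilon_0$. ∎

## B Results related to the policy

- Lemma 2 represents each admissible controller in the class of equation 3.
- Lemma 3 bounds the closed-loop signals.

**Lemma 2** *There is a constant $D$, independent of $\epsilon_0\in(0,1]$, with the following property. If equation 4 holds, then for each admissible controller some $Y^*\in\mathcal Y$ satisfies*

$$\sum_{k=k_0}^T\|v_k^*+\Delta\phi_k^*-\Delta\phi_k-Y^*\Psi_k\|\le C.$$

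*Proof:* The vector $v_k^*+\Delta\phi_k^*$ is linear in $(x_k^*,z_k)$, with coefficients bounded by $C$. Moreover,

$$x_k^*=\sum_{t\ge0}(A+BK_{fb})^t(w_{k-1-t}+BK_{ff}z_{k-1-t}).$$

Hence

$$v_k^*+\Delta\phi_k^*=\sum_{t\ge0}(L_tw_{k-1-t}+L'_tz_{k-t}),\qquad \|L_t\|_F,\|L_t'\|_F\le C(1-\gamma)^t.$$

Truncate this sum at $t=H$ and replace each $z_j$ by $\Lambda\zeta_j$. By the choice of $H$ and Assumption 3, the resulting errors sum over $k$ to at most $C$.

Now substitute the identity $w_j=\hat w_j-(\Theta-\hat\Theta)\phi_j$ and subtract $\Delta\phi_k$. The result is $M^*\psi_k+N^*\psi_k'$. The blocks of $M^*$ are $\lambda^{-t}L_t$ and $\lambda^{-t}L_t'\Lambda$. The blocks of $N^*$ are $-\Delta$ and $-\lambda^{-t-1}L_t(\Theta-\hat\Theta)$. Since $1-\gamma<\lambda$, one has $\|M^*\|_F\le D$ and $\|N^*\|_F\le D\epsilon_0$ for a constant $D$. ∎

**Lemma 3** *If equation 4 holds, $\epsilon_0$ is small enough and $T\ge U_0$, then $\|\phi_k\|,\|\Psi_k\|\le C$ throughout Stage 2.*

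*Proof:* Fix $k\ge k_0$ and let $V=\max_{k_0\le j\le k}\|v_j\|$. The first $H$ steps of Line 4 reduce the effect of the probes to $CU/T\le C$. By stability, $\|\phi_j\|\le C(1+V)$ for $k_0-H-1\le j\le k$. Also $\|\hat w_j\|\le1+\epsilon_0\|\phi_j\|$.

For $k_0\le j\le k$ it follows that $\|\psi_j\|\le C(1+\epsilon_0V)$ and $\|\psi_j'\|\le C(1+V)$. Equation 3 then gives $V\le CD(1+\epsilon_0V)$, with $C$ independent of $\epsilon_0$. If $CD\epsilon_0\le1/2$, then $V\le2CD$. ∎

## C Results related to the lower bounds

- Lemma 4 is a testing bound.
- Lemma 5 gives the $\sqrt T$ bound.
- Lemma 6 embeds the testing problem in an arbitrary plant with $m\le n-2$.

The proof of Theorem 3 comes last.

### C.1 A testing problem

Let $\ell=\lfloor\log_2T\rfloor+1$. For $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of two dividing $k$. The walk of Dekel et al. (2014) is

$$W_0=0,\qquad W_k=W_{\pi(k)}+\varsigma_k,$$

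with independent $\varsigma_k\sim\mathcal N(0,(4\ell)^{-2})$. Each $W_k$ with $k\le T$ is a sum of at most $\ell$ increments. So the event $\mathcal G=\{\max_{k\le T}|W_k|\le1\}$ fails with probability at most $2Te^{-8\ell}<0.01$.

In round $k=1,\dots,T$, a deterministic player chooses $a_k\in[0,1]$ and $b_k^+,b_k^-\in\mathbb R$ as functions of $y_1,\dots,y_{k-1}$. Under hypothesis $\pm$, it then observes $y_k=W_k\pm\epsilon b_k^\pm$. With $a_0=0$, define

$$P=\sum_{k=1}^T\big(|a_k-a_{k-1}|+(b_k^+-a_k)^2+(b_k^--a_k)^2\big),$$

$$Q^+=P+\epsilon\sum_{k=1}^Ta_k,\qquad Q^-=P+\epsilon\sum_{k=1}^T(1-a_k).$$

**Lemma 4** *If $0<\epsilon\le T^{-1/3}/(20\ell)$, every player satisfies $\frac12\sum_\pm\mathbb E_\pm[Q^\pm\mathbb I_{\mathcal G}]\ge\epsilon T/5$.*

*Proof:* Define a modified player. From the first round in which the partial sum of $P$ would exceed $\epsilon T$, it plays $a_k=b_k^\pm=a_{k-1}$. It has $P\le\epsilon T$ on every observation sequence.

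Set $y_0=b_0^\pm=0$. Given the past, $y_k$ is Gaussian with variance $(4\ell)^{-2}$ and mean $y_{\pi(k)}\pm\epsilon(b_k^\pm-b^\pm_{\pi(k)})$. With $t_k=b_k^++b_k^--2a_k$, the two means differ by

$$\epsilon\big(2(a_k-a_{\pi(k)})+t_k-t_{\pi(k)}\big).$$

Intervals $(\pi(k),k]$ of equal length are disjoint. So each index lies in at most $\ell$ of these intervals, and equals $\pi(k)$ for at most $\ell$ values of $k$. The squared differences of the means therefore sum to at most

$$\epsilon^2\Big(12\ell\sum_k|a_k-a_{k-1}|+6\ell\sum_kt_k^2\Big)\le12\ell\epsilon^2P.$$

By the chain rule, the relative entropy between the modified player's two observation laws is at most $96\ell^3\epsilon^3T\le0.012$. By Pinsker's inequality, their total variation distance is below $0.08$.

Let $\mathcal E_\pm$ be the set of observation sequences on which the original player has $Q^\pm<\epsilon T/2$. These sets are disjoint, because $Q^++Q^-\ge\epsilon T$. On each of them the two players agree, and so do their observation densities. Hence $\Pr_+(\mathcal E_+)+\Pr_-(\mathcal E_-)\le1.08$. It follows that $\sum_\pm\Pr_\pm(\mathcal E_\pm^c\cap\mathcal G)\ge0.9$, which gives the claim. ∎

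### C.2 Coordinates and two controllers

From here on, $(A,B)$ is the nominal plant, and the constants are as described before Theorem 2. By Brunovský (1970), there are a gain $K$ and invertible matrices $G,G'$ with the following property. In the state $Ge_k$ and the input

$$v_k=G'(u_k-\bar u_k-Ke_k),$$

the nominal error dynamics consist of $m$ chains of delays, of lengths $n_i\ge1$. The first coordinate of chain $i$, called its head, receives $v_k[i]$. Every other coordinate receives its predecessor. The disturbance is $Gw_k$. Let coordinate $1$ be the head of chain $1$.

Let $\xi\in\mathbb R^m$ have entries in $(0,\min\{1/4,1-\gamma\})$. For $a\in\{0,1\}$, *controller $a$* is

$$v_k=a\,\xi\,(Ge_k)[1].$$

It has the form $u_k=K_ax_k+(\Gamma-K_aF)z_k$, and its nominal closed-loop eigenvalues lie in $\{0,a\xi[1]\}$. Only finitely many $\xi$ are used. So, for large $\kappa$ and all plants close enough to the nominal one, both controllers are admissible and Assumption 1 holds with the gain $K$.

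**Lemma 5** *For large $T$, every algorithm has expected regret at least $c\sqrt T$ on some instance with the nominal pair itself.*

*Proof:* Take $Gw_k=h\iota_1$ with a small constant $h>0$. Under the two controllers, $(Ge_k)[1]$ converges geometrically to $h$ and to $h/(1-\xi[1])$.

Let $c_k(e)$ be a small constant times the distance from $(Ge)[1]$ to one of these two values, chosen by a fresh fair coin. Let $c'$ be the cost of being at the other value. The learner pays at least $c'T/2$ in expectation. The better controller pays at most $c'\min\{X,T-X\}+C$, where $X$ is binomial with parameters $T$ and $1/2$. Finally, $\mathbb E|X-T/2|\ge c\sqrt T$. ∎

### C.3 One unexcited direction

**Lemma 6** *In the setting of Theorem 2, let $m\le n-2$ and $\mu>0$. Every algorithm has expected regret at least $c\mu T/\log T-C$ on an instance of the kind described there. The costs can be taken periodic, known in advance, nonnegative, and zero near $e=0$.*

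*Proof:* **Step 1: two plants.** There are $n-m\ge2$ coordinates that are not heads. So either one chain has length at least three, or two chains have length two. Label the chains and coordinates so that coordinate $2$ follows coordinate $1$, and coordinate $n\ne2$ ends a chain and is not a head. Let $j$ be the predecessor of coordinate $n$. Write

$$Ge_k=(s_k,q_k),\qquad Gw_k=(d_k,d_k'),$$

where $q_k$ and $d_k'$ are scalars.

The first factor in equation 2 has full column rank. So some unit vector $\nu\in\mathbb R^{n+m}$ satisfies $|\nu^\top(r_k,\bar u_k)|\le C\sigma$ for $0\le k<p$. Let $\epsilon=c\mu/\log T$, with $c$ small enough for Lemma 4. For $\theta=\pm\epsilon$, define

$$[A_\theta\ \ B_\theta]=[A\ \ B]+\theta G^{-1}\iota_n\nu^\top.$$

Both plants satisfy Assumption 5, because $\|r_{k+1}-A_\theta r_k-B_\theta\bar u_k\|\le C\epsilon\sigma\le\rho$ for $k<p$. Their error dynamics are

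$$s_{k+1}=A_ss_k+B_sv_k+d_k,\qquad q_{k+1}=s_k[j]+\theta\nu^\top(x_k,u_k)+d_k'.\tag{5}$$

Here $(A_s,B_s)$ describes the chains with coordinate $n$ removed. In particular, $v_k=B_s^\top(s_{k+1}-d_k)$.

**Step 2: two periodic motions.** Let $\alpha_k\in(1,2)$ have period $n+1$, and let $h>0$. Set

$$d_k=h(\alpha_{k+1}-\xi[1]\alpha_k)\iota_1+4h\iota_2.$$

Under controller $a\in\{0,1\}$, the first recursion in equation 5 has a periodic solution $\bar s_k(a)$, and $\|s_k-\bar s_k(a)\|\le C2^{-k}$. Extend $\bar s_k(a)$ affinely to all real $a$. Direct substitution gives

$$\bar s_k(1)[1]=h\alpha_k,\qquad \bar s_k(0)[1]=h(\alpha_k-\xi[1]\alpha_{k-1}),\qquad \bar s_k(a)[2]=\bar s_{k-1}(a)[1]+4h.$$

Thus $\bar s_k(a)[2]-\bar s_k(a)[1]\ge2h$ for $a\in\{0,1\}$. The entry of $\bar s_k(1)-\bar s_k(0)$ at position $l$ of chain $i$ is $h\xi[i]\alpha_{k-l}$.

Put $s_{-1}=q_0\iota_j$ and $o_k=q_k-s_{k-1}[j]$, so that $o_0=0$. Let $\nu_{i,l}$ be the coefficients of $\nu^\top(e,u-\bar u)$ in the new coordinates, where $l=0$ refers to $v[i]$ and $l\ge1$ to position $l$ of chain $i$. They are not all zero. Let $\nu_q$ be the coefficient of $q$. For $k\ge1$,

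$$\nu^\top(x_{k-1},u_{k-1})=\nu_qo_{k-1}+\chi_k(s_k,s_{k-1},s_{k-2}),$$

where $\chi_k$ is affine, has bounded coefficients, and does not depend on $\theta$. Along $\bar s(a)$, the function $\chi_k$ equals $\chi_k^0+a\beta_k$, with $|\chi^0_k|\le C$ and

$$\beta_k=h\sum_{i=1}^m\sum_{l=0}^{n_i}\nu_{i,l}\,\xi[i]\,\alpha_{k-1-l}.$$

Since $n_i\le n$, the monomials in this sum are distinct. Each $\beta_k$ is therefore a nonzero polynomial in $(\xi,\alpha)$, and some choice of $(\xi,\alpha)$ makes all $\beta_k$ nonzero. The same choice works for nearby $\nu$. By compactness of the unit sphere, finitely many choices suffice for all $\nu$, with $ch\le|\beta_k|\le Ch$.

**Step 3: the disturbance.** For $k\ge1$, set

$$d'_{k-1}=\beta_kW_k-\theta\nu_q\beta_{k-1}W_{k-1}-\theta\chi_k^0.$$

If $\mathcal G$ fails, replace the whole sequence $W$ by zero. Fix $h$ so small that Assumption 2 holds for large $T$. Define

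$$y_k=\frac{o_k}{\beta_k},\qquad b_k=\frac{\chi_k(s_k,s_{k-1},s_{k-2})-\chi_k^0}{\beta_k}.$$

Equation 5 becomes $\beta_k(y_k-W_k)=\theta\beta_kb_k+\theta\nu_q\beta_{k-1}(y_{k-1}-W_{k-1})$. For $\theta=\pm\epsilon$, this gives

$$y_k=W_k\pm\epsilon b_k^\pm,\qquad b_k^\pm=\frac1{\beta_k}\sum_{t=0}^{k-1}(\pm\epsilon\nu_q)^t\beta_{k-t}b_{k-t}.\tag{6}$$

**Step 4: the costs.** Let $\delta_k(s)$ be the distance from $s$ to the segment $\{\bar s_k(a):0\le a\le1\}$. Define the affine functions

$$\hat a_k(s)=\frac{s[1]-\bar s_k(0)[1]}{h\xi[1]\alpha_{k-1}},\qquad \tau_k(s,q)=\frac{q-\bar s_{k-1}(\hat a_k(s))[j]}{\beta_k}.$$

Note that $\hat a_k(\bar s_k(a))=a$. Set

$$f_k(s,q)=C_1\big(\delta_k(s)+\delta_k(s)^2\big)+\tau_k(s,q)+C_2(s[2]-s[1])-C_3,$$

$$c_k(e)=c_0\max\{0,f_k(Ge)\}.$$

The constants are chosen in the order $C_1,C_3,C_2,c_0$. Step 5 fixes $C_1$. Then $C_3$ is chosen so that $f_k(0)\le-1$. Step 6 fixes $C_2$. Finally, $c_0>0$ is chosen so that Assumption 4 holds. These costs are convex and periodic, and they do not depend on $\theta$ or $W$.

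**Step 5: the learner's cost.** For $k\ge1$, let $\bar s_k(a_k)$ be the point of the segment nearest to $s_k$, and write $\delta_k=\delta_k(s_k)$. Put $a_0=0$ and $\delta_0=\delta_{-1}=1$.

Fix the learner's random seed. Since $q_k=s_{k-1}[j]+\beta_ky_k$, induction shows that $s_k$ is a function of $y_1,\dots,y_{k-1}$. This function is the same for both plants. Hence $(a_k,b_k^+,b_k^-)$ defines a player in Lemma 4.

The relation $s_k[2]=s_{k-1}[1]+4h$ holds for the learner and for every $\bar s(a)$. For $k\ge2$, it gives

$$h\xi[1]\alpha_{k-2}\,|a_k-a_{k-1}|\le\delta_k+\delta_{k-1}.$$

Consequently $\|s_{k-t}-\bar s_{k-t}(a_k)\|\le C(\delta_k+\delta_{k-1}+\delta_{k-2})$ for $t=0,1,2$. This includes $k=1,2$, because $s_0$ and $s_{-1}$ are bounded. The definitions of $b_k$ and $\tau_k$ now give

$$|a_k-a_{k-1}|+|b_k-a_k|+|\tau_k(s_k,q_k)-y_k|\le C(\delta_k+\delta_{k-1}+\delta_{k-2}).\tag{7}$$

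Let $\Sigma=\sum_{k=1}^T(\delta_k+\delta_k^2)$. Young's convolution inequality, applied to equation 6, gives $\sum_k(b_k^\pm-b_k)^2\le C\epsilon^2\sum_kb_k^2$. With equation 7, this yields

$$P\le C(1+\Sigma+\epsilon^2T).$$

Using $\epsilon|t|\le\epsilon^2+t^2$ and equation 7 again,

$$\sum_k\tau_k(s_k,q_k)\ge\sum_kW_k+\theta\sum_ka_k-P-\epsilon^2T-C(1+\Sigma).$$

The constants in these two bounds do not depend on $C_1,C_2,C_3$. The term with $C_2$ telescopes:

$$C_2\sum_k(s_k[2]-s_k[1])=C_2\big(4hT+s_0[1]-s_T[1]\big)\ge4hC_2T-\delta_T^2-C(1+C_2)^2.$$

Put $J_0=\sum_kW_k+(4hC_2-C_3)T$. For a large $C_1$, independent of $C_2$ and $C_3$, these bounds give

$$\frac1{c_0}\sum_kc_k(e_k)\ge\sum_kf_k(s_k,q_k)\ge J_0+P+\theta\sum_ka_k-C(1+\epsilon^2T).\tag{8}$$

**Step 6: the controllers' cost.** Equations 6 and 7 also hold for controller $a\in\{0,1\}$. Along its trajectory, $\delta_k\le C2^{-k}$ and $|b_k^\pm-a|\le C(2^{-k}+\epsilon)$. Hence

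$$|\tau_k-W_k-\theta a|\le C(2^{-k}+\epsilon^2).$$

In particular, $|\tau_k|\le C_4$ for a constant independent of $C_1,C_2,C_3$. Choose $C_2$ with $2hC_2\ge C_3+C_4$. By Step 2, $f_k\ge-C2^{-k}$ along this trajectory, so taking positive parts adds at most $C$ in total. The same telescoping gives

$$\frac1{c_0}\sum_kc_k(e_k^*)\le J_0+\theta aT+C(1+\epsilon^2T).\tag{9}$$

**Step 7: averaging.** Use controller $0$ when $\theta=\epsilon$, and controller $1$ when $\theta=-\epsilon$. Equations 8 and 9 give, on every realization,

$$\mathrm{Regret}\ge c_0Q^\pm-C(1+\epsilon^2T).$$

On $\mathcal G$, the run coincides with the game of Lemma 4. Off $\mathcal G$, use $Q^\pm\ge0$. Averaging over the sign, the walk and the seed gives expected regret at least $c_0\epsilon T/5-C(1+\epsilon^2T)$. For large $T$, this is at least $c\epsilon T-C$. Some fixed sign and some fixed sequence $W$ attain this bound. ∎

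### C.4 Proof of Theorem 3

Let $\epsilon=T^{-1/3}/(20\ell)$ and $\theta=\pm\epsilon$. Define $\nu$ by $\nu^\top(x,u)=(G'(u-Kx))[1]$, and put

$$[A_\theta\ \ B_\theta]=[A\ \ B]+\theta B(G')^{-1}\iota_2\nu^\top.$$

For large $T$, $\operatorname{im}B_\theta=\operatorname{im}B$, and this space contains the columns of $A_\theta-A$. So the reference is trackable for both plants.

Let the scalars $s_k$ and $q_k$ now denote the heads of chains $1$ and $2$. Fix $\xi$ as in Section C.2 and a small $h>0$, and put $h'=h\xi[1]/(1-\xi[1])$. Disturb only these two heads, and cancel the term $\theta\nu^\top(r_k,\bar u_k)$, so that

$$s_{k+1}=v_k[1]+h,\qquad q_{k+1}=v_k[2]+\theta v_k[1]+h'W_{k+1}.$$

As before, replace $W$ by zero off $\mathcal G$. For $k\ge1$, put $b_k=(s_k-h)/h'=v_{k-1}[1]/h'$, and let $a_k$ be its projection onto $[0,1]$. Then

$$y_k:=\frac{q_k-v_{k-1}[2]}{h'}=W_k+\theta b_k.$$

Both $b_k$ and $b_{k+1}$ are affine functions of $(e_k,u_k)$. Let $c_k=c_0f_k$, with $c_0>0$ small and

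$$f_k=4\big(|b_{k+1}-b_k|+\operatorname{dist}(b_k,[0,1])^2\big)+\frac{q_k\mathbb I_{k>1}-v_k[2]\,\mathbb I_{k<T}}{h'}.$$

These costs are convex and do not depend on $\theta$ or $W$. A learner with a fixed seed thus defines a player with $b_k^\pm=b_k$.

The first terms of the $f_k$ sum to at least $2P-2$, and the last terms sum to $\sum_{k\ge2}y_k$. Therefore

$$\sum_kf_k\ge\sum_{k\ge2}W_k+P+\theta\sum_ka_k-3-\epsilon^2T.$$

Under controller $a$, one has $|b_k-a|\le C2^{-k}$, so $\sum_kf_k\le\sum_{k\ge2}W_k+\theta aT+C$. Hence $\mathrm{Regret}\ge c_0Q^\pm-C(1+\epsilon^2T)$. Averaging as in Step 7 gives expected regret at least $cT^{2/3}/\log T$ for large $T$. ∎
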